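# Critical Input Delay for Adaptive Control of Pure-Feedback Systems With Known Linear Drift and Unknown Input Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much input delay can be compensated by learning in a class of pure-feedback systems. The drift is known and linear, with largest growth rate $p>0$, and the disturbances are bounded. The delayed input enters through an unknown smooth time-invariant function of state and input, which is bounded at zero input and has input gain in $[g_0,g_1]$. All deterministic causal state-feedback controllers are admitted. Put $\tau_0=p^{-1}\ln\frac{g_1+g_0}{g_1-g_0}$.

For order $n\ge3$ and one exponentially unstable mode, the critical delay is exactly $\tau_0$. Below it, a predictor with fuzzy logic systems keeps state and input bounded, meets state constraints when the data are small enough, and reaches any prescribed tracking accuracy when the disturbance is eventually small enough. Above it, every controller lets the state of some plant diverge under an arbitrarily small disturbance. For $n\ge3$ and any unstable spectrum, the critical delay is asymptotic to $\tau_0$ as $g_1/g_0\to1$.

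In first order, the critical delay is within $12/p$ of $2\tau_0$, and it becomes infinite if the plant is known to be affine in the input. For second order with one unstable mode, it lies between $\tau_0$ and $2\tau_0+12/p$.

## 1. Introduction

Adaptive control rests on the expectation that what is unknown about a time-invariant plant can be learned during operation. Fuzzy logic systems (FLSs) support this expectation, since they approximate every continuous function on a compact set [1]. In pure-feedback systems the input enters non-affinely. The usual treatment assumes two-sided bounds on the input gain and applies the implicit function theorem and the mean value theorem [2]. Barrier Lyapunov functions add full state constraints to this framework [3].

Input delay is well understood when the model is known. Predictor feedback compensates any constant delay for linear systems [4], [5] and for forward complete nonlinear systems [6]. Sequential predictors do so for globally Lipschitz retarded systems [7]. Linear plants with unknown parameters are treated in [8], [9], and sufficient conditions for prescribed performance of uncertain nonlinear plants with delays are given in [10]. Wu and Wang [11] seek bounded signals, state constraints and arbitrarily accurate tracking for unknown pure-feedback systems with input delay. They replace the delay by a Padé approximant and analyze the resulting delay-free model, so no limit on the delay emerges.

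Limits of feedback have been studied along two lines. For linear time-invariant controllers, an unstable pole $p$ and a delay $\tau$ force a complementary sensitivity peak of at least $e^{p\tau}$ [12], and unstable poles also limit the delay margin [13]. Such bounds do not apply to a controller that learns. Xie and Guo [14] admitted all causal controllers and found the critical Lipschitz constant $3/2+\sqrt2$ for first-order discrete-time plants. Sampled-data plants were considered in [15], and vector-valued discrete-time plants in [16].

To our knowledge, the corresponding limit for the problem of [11] has not been determined. We study it when the drift is known and linear and the input nonlinearity is unknown. Let $\delta=(g_1-g_0)/(g_1+g_0)$, and let $\tau^*$ be the supremum of the delays for which one controller keeps the state of every plant in the class bounded. When exactly one eigenvalue $p$ has positive real part, the results are as follows.

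| Class of plants | Critical delay |
|---|---|
| $n\ge3$, general or input-affine | $p\tau^*=\ln(1/\delta)$ |
| $n=2$, general | $\ln(1/\delta)\le p\tau^*\le2\ln(1/\delta)+12$ |
| $n=1$, general | $2\ln(1/\delta)-10\le p\tau^*\le2\ln(1/\delta)+12$ |
| $n=1$, input-affine | $\tau^*=\infty$ |

The number in the first row is the small-gain limit suggested by [12]. What is new is that no learning controller can exceed it, although the plant is smooth and time-invariant and its state is measured exactly. In first order, learning asymptotically doubles this limit. The last two rows also show that the mean value theorem, which gives both classes the same gain bounds, hides the difference between a finite and an infinite critical delay. All upper bounds remain valid for larger classes, including those in which every equation is unknown.

Section 2 states the problem and four lemmas. Section 3 constructs the controllers. Section 4 proves their properties and the impossibility results. Section 5 evaluates the bounds on an example, and Section 6 concludes.

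## 2. Problem Statement and Preliminaries

Consider the pure-feedback system

$$
\begin{cases}
\dot x_i=\sum_{j\le i+1}a_{ij}x_j+d_i(t), & i=1,\dots,n-1,\\
\dot x_n=\sum_{j\le n}a_{nj}x_j+\varphi(x,u(t-\tau))+d_n(t),\\
y=x_1,
\end{cases}\tag{1}
$$

where $a_{i,i+1}>0$, $\tau>0$, and $u=0$ on $[-\tau,0)$. With $v(t)=u(t-\tau)$ and $B=[0,\dots,0,1]^T$, it reads $\dot x=Ax+B\varphi(x,v)+d$. The pair $(A,B)$ is controllable, and $\mathcal E=\{x:Ax\in\mathbb RB\}$ is a line. For the eigenvalues $\lambda_i$ of $A$, counted with multiplicity, put

$$
p=\max_i\operatorname{Re}\lambda_i,\qquad p_\Sigma=\sum_i\max\{\operatorname{Re}\lambda_i,0\}.
$$

We assume $p>0$. The system has *one unstable mode* if $p_\Sigma=p$. Eigenvalues on the imaginary axis are allowed.

**Assumption 1.** The unknown function $\varphi$ is $C^\infty$, with $|\varphi(x,0)|\le c_0$ and $g_0\le\partial\varphi/\partial u\le g_1$, where $c_0\ge0$ and $0<g_0<g_1$.

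**Assumption 2.** The disturbance is measurable and $|d(t)|\le d_M$, where $d_M>0$.

**Assumption 3.** The reference $y_d$ is known in advance. It is $C^n$ and is bounded together with its first $n$ derivatives.

A plant is *affine* if $\varphi(x,u)=\varphi(x,0)+g(x)u$. After rescaling $u$, we assume throughout that

$$
1-\delta\le\frac{\partial\varphi}{\partial u}\le1+\delta,\qquad\delta=\frac{g_1-g_0}{g_1+g_0}\in(0,1).\tag{2}
$$

A *controller* is any deterministic rule that assigns to each continuous path $x$ a locally bounded measurable input $u$, with $u(t)$ depending only on $x|_{[0,t]}$. It may use $A,\tau,\delta,c_0,d_M$, and it need not be continuous or have finite memory. The closed loop has a unique global solution by the method of steps.

A delay is *tolerable* if some controller keeps $x$ bounded for every $x(0)$, $\varphi$ and $d$ satisfying Assumptions 1 and 2. The bound may depend on all three. Since a controller can delay its own output, the tolerable delays form an interval. Its sup is the *critical delay* $\tau^*$. The same quantity for the affine subclass is $\tau^*_{\rm aff}\ge\tau^*$.

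Fix an eigenvalue $\lambda$ with $\operatorname{Re}\lambda=p$. By controllability, there is $q\in\mathbb C^n$ with $q^TA=\lambda q^T$ and $q^TB=1$. The coordinate $\xi=q^Tx$ satisfies

$$
\dot\xi=\lambda\xi+\varphi(x,v)+q^Td.\tag{3}
$$

**Lemma 1** [1]. *FLSs with singleton fuzzifier, product inference, center-average defuzzifier and Gaussian memberships are uniformly dense in the continuous functions on every compact set.*

These FLSs are smooth and bounded. By continuity, those with rational parameters are also dense.

**Lemma 2.** *Let $h=e^{A\tau}B$. The inequality*

$$
AQ+QA^T-BB^T+\delta^2hh^T\prec0\tag{4}
$$

*has a solution $Q\succ0$ if $\delta e^{p_\Sigma\tau}<1$. It also has one if $\delta|h|\le c_A$, where $c_A>0$ depends only on $A$.*

*Proof.* Suppose there is no solution. Add an arbitrary positive definite matrix to the left side of (4), and separate the resulting open convex set from zero. This gives a symmetric $Z\ne0$ with

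$$
Z\succeq0,\qquad A^TZ+ZA\succeq0,\qquad\delta^2h^TZh\ge B^TZB.
$$

The seminorm $|x|_Z=(x^TZx)^{1/2}$ is nondecreasing along $\dot x=Ax$. Hence $\ker Z$ is invariant under $e^{-At}$ for $t\ge0$, and so under $A$.

On $\mathbb R^n/\ker Z$, all singular values of $e^{A\tau}$ are at least one, and their product is at most $e^{p_\Sigma\tau}$. Therefore $|B|_Z\le\delta|h|_Z\le\delta e^{p_\Sigma\tau}|B|_Z$. If $\delta e^{p_\Sigma\tau}<1$, then $B\in\ker Z$. Controllability now gives $Z=0$, a contradiction.

The same argument applies with $\delta=0$. The resulting $Q$ also solves (4) whenever $\delta|h|$ is small. ∎

The next lemma says that one input cannot bring two extreme trajectories close to zero, whatever the gain is near zero.

**Lemma 3.** *Let $\nu\in L^1[0,\tau]$, $X\ge0$ and $\rho>0$. Suppose*

$$
\dot\zeta_\pm=\nu+\delta\theta_\pm|\nu|,\qquad\zeta_\pm(0)=X,
$$

*where $|\theta_\pm(t)|\le1$, and $\theta_\pm(t)=\pm1$ whenever $|\zeta_\pm(t)|>\rho$. Then $\max_\pm|\zeta_\pm(\tau)|\ge\delta X-3\rho$.*

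*Proof.* We may assume $\delta X>3\rho$. Call a trajectory *inside* when its modulus is at most $\rho$. Put $D=\zeta_+-\zeta_-$ and

$$
\Phi=(1+\delta)\zeta_+-(1-\delta)\zeta_-=2\delta\zeta_-+(1+\delta)D=2\delta\zeta_++(1-\delta)D.
$$

Both $D$ and $\Phi$ are at most $2\max_\pm|\zeta_\pm|$. We have $\dot D\ge0$ unless both trajectories are inside. When neither is inside, $\dot\Phi=2\delta(\nu+|\nu|)\ge0$. Since $\Phi(0)=2\delta X$, we are done if neither ever enters.

Otherwise let $t_0$ be the first entry time. Then $\zeta_-(t_0)=\rho$, so $(1+\delta)D(t_0)\ge2\delta(X-\rho)$ and $D(t_0)>2\rho$. It follows that the trajectories are never inside together and that $D$ is nondecreasing.

Let $t_2$ be the first entry time of $\zeta_+$, or $\tau$ if there is none. Let $t_1\in[t_0,t_2]$ be the last time at which $\zeta_-$ is inside. Then

$$
\Phi(t_2)\ge\Phi(t_1)\ge-2\delta\rho+(1+\delta)D(t_0)\ge2\delta(X-2\rho).
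$$

This suffices if $t_2=\tau$. Otherwise $\zeta_+(t_2)=\rho$, which gives $D(\tau)\ge D(t_2)\ge2\delta(X-3\rho)$. ∎

We shall use affine plants of the form

$$
\varphi(x,u)=(1+\delta\gamma(x))u,\qquad\gamma\in C^\infty(\mathbb R^n,[-1,1]).\tag{5}
$$

In dimension at least three, the past trajectory places almost no restriction on the gain that the future trajectory meets.

**Lemma 4.** *Let $n\ge3$. Let $\Gamma$ be the image of a Lipschitz curve on a compact interval, ending at $x_*\notin\mathcal E$. Let $\gamma$ be as in (5), and let $v\in L^\infty[0,T]$, $s\in\{-1,1\}$ and $r,\varepsilon>0$. There are a function $\tilde\gamma\in C^\infty(\mathbb R^n,[-1,1])$ and a disturbance with $|d|\le\varepsilon$ such that, along the corresponding solution from $x_*$:*

1. *$\tilde\gamma(x(t))=s$ whenever $|\xi(t)|>r$, except on a set of times of measure at most $\varepsilon$;*
2. *$x(T)\notin\mathcal E$.*

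*Moreover, $\tilde\gamma=\gamma$ on $\Gamma\cup\{|\xi|\le r/2\}$.*

*Proof.* We first bound the time spent near $x_*$. Choose $c\perp B$ with $c^TAx_*=2$. For small disturbances, $\frac d{dt}c^Tx\ge1$ on a ball of some radius $\eta_0$ about $x_*$, whatever the gain. All solutions on $[0,T]$ with gain in $[1-\delta,1+\delta]$ and $|d|\le1$ have a common speed bound $L$.

Divide $[0,T]$ into intervals of length at most $\eta_0/(2L)$, and let $\eta\le\eta_0/2$. A path that meets the $\eta$-ball during one such interval stays in the $\eta_0$-ball throughout it. It therefore spends at most $2|c|\eta$ of that interval in the $\eta$-ball. Fix $\eta$ so that the total time is at most $\varepsilon$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that vanishes where $|\xi|\le r/2$ or $|x-x_*|\le\eta/2$, and equals one where $|\xi|\ge r$ and $|x-x_*|\ge\eta$. Consider the auxiliary plant (5) with $\gamma+\chi(s-\gamma)$ in place of $\gamma$. Let $\bar x$ be its undisturbed solution from $x_*$.

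Fix $0<t_1<\min\{T,\eta/(4L)\}$. For small $a\in\mathbb R^n$, the path $\bar x(t)+ta/t_1$ solves the auxiliary system on $[0,t_1]$ with a disturbance of size $O(|a|)$. Continue with $d=0$, so that

$$
x(t)=\Psi_t(\bar x(t_1)+a),\qquad t_1\le t\le T,
$$

where $\Psi_t$ is the flow from $t_1$ to $t$. The map $(t,x)\mapsto\Psi_t^{-1}(x)$ is locally Lipschitz. Thus $\bigcup_t\Psi_t^{-1}(\Gamma)$ is a Lipschitz image of a rectangle, and it has measure zero because $n\ge3$. The set $\Psi_T^{-1}(\mathcal E)$ also has measure zero. Hence an arbitrarily small $a$ can be chosen so that $x([t_1,T])$ misses $\Gamma$ and $x(T)\notin\mathcal E$.

The compact set $x([0,T])\cap\operatorname{supp}\chi$ is now disjoint from $\Gamma$. Take a smooth $\chi_1:\mathbb R^n\to[0,1]$ that equals one on this set and zero on $\Gamma$, and put $\tilde\gamma=\gamma+\chi\chi_1(s-\gamma)$. Along the constructed path, $\tilde\gamma$ agrees with the auxiliary gain function. The path is therefore also the solution for $\tilde\gamma$, and all assertions follow. ∎

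## 3. Controller Design

### 3.1 Plants of any order

Suppose (4) is solvable, and let $\varepsilon>0$ be the required accuracy. The design combines the predictor of [4], [5] with a search over a dense family of candidates, an idea used by Mårtensson [17].

Solving the rows of (1) successively gives bounded functions $x_d,\nu_d$ with $\dot x_d=Ax_d+B\nu_d$ and $x_{d,1}=y_d$. Put $e=x-x_d$ and

$$
S=|x(0)|+c_0+d_M+\varepsilon+\sup_t\big(|x_d(t)|+|\nu_d(t)|\big).
$$

In this design and its analysis, the constants $C,C_1,C_2$ depend only on $A,\tau,\delta$.

**Step 1: Robust mode.** Let $P=Q^{-1}$. Since (4) is strict, there are $\delta_1>\delta$ and $\sigma>0$ with $\delta^2/\delta_1^2<e^{-\sigma\tau}$ and

$$
PA+A^TP-PBB^TP+\delta_1^2Phh^TP\preceq-2\sigma P.
$$

Define

$$
z(t)=e^{A\tau}x(t)+\int_{t-\tau}^te^{A(t-s)}Bu(s)\,ds,\qquad V=z^TPz+\int_{t-\tau}^te^{-\sigma(t-s)}u(s)^2\,ds.
$$

The robust mode is $u=-B^TPz$. By the mean value theorem, $w=\varphi(x,v)-v$ satisfies $|w|\le\delta|v|+c_0$. Since $\dot z=Az+Bu+hw+e^{A\tau}d$, Young's inequality gives

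$$
\dot V\le-\sigma V+\frac{w^2}{\delta_1^2}-e^{-\sigma\tau}v^2+C|d|^2\le-\sigma V+\sigma C_1(c_0+|d|)^2.\tag{6}
$$

In every mode, $|x|^2\le CV$.

**Step 2: Trial mode.** Let $\alpha(x,\nu)$ be the unknown solution of $\varphi(x,\alpha)=\nu$. It is smooth, and $|\alpha|\le(|\nu|+c_0)/(1-\delta)$. Choose $K$ and $M$ with $\|e^{(A+BK)t}\|\le Me^{-t}$.

A trial uses a pair $(\hat\varphi,\hat\alpha)$ of FLSs. At time $t$, let $\hat x(t)$ be the value at $s=t+\tau$ of the solution of

$$
X'(s)=AX(s)+B\hat\varphi(X(s),u(s-\tau)),\qquad X(t)=x(t).
$$

Apply

$$
u(t)=\operatorname{sat}_{\bar u}\hat\alpha\big(\hat x(t),\ \nu_d(t+\tau)+K(\hat x(t)-x_d(t+\tau))\big),\tag{7}
$$

where $\operatorname{sat}_{\bar u}$ is the projection onto $[-\bar u,\bar u]$. Both modes define $u$ through well-posed equations of Volterra type.

**Step 3: Supervisor.** List all pairs of FLSs with rational parameters, each infinitely often. Start in the robust mode. As soon as $V\le2C_1S^2$, begin a trial with the next pair. If the trial begins at $T$, return to the robust mode at the first $t\ge T+\tau$ for which

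$$
|e(t)|\ge Me^{-(t-T-\tau)}|e(T+\tau)|+\varepsilon.\tag{8}
$$

On $[T,T+\tau]$, the state is bounded in terms of $V(T)$ and $S$. After that it is bounded through (8). Thus $|x|\le C_2S$ throughout every trial, with $C_2$ independent of $\bar u$. Set $\bar u=(2+\|K\|(C_2+1))S/(1-\delta)$. Then $|\alpha(x,\nu_d+Ke)|\le\bar u$ during trials.

### 3.2 First-order plants

Let $n=1$. Rescale time and input so that $p=1$, and put $\Lambda=e^{\tau+1}$. Rescale $x$ and $u$ by a common factor so that $\Lambda(c_0+d_M)\le1/2$. Neither operation changes $\delta$.

The input takes only the values $0,\pm U$, where $U$ is chosen after reading $x(0)$. Below, $o(1)$ tends to zero as $U\to\infty$, uniformly in $\varphi$ and $d$, as long as states and push sizes stay in a fixed bounded set.

**Step 1: Pushes.** A *right* or *left push of size $\ell$* means $v=U$ or $v=-U$ for a time $\ell/U$. Define

$$
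g_\pm(x)=\frac{\varphi(x,\pm U)-\varphi(x,0)}{\pm U}\in[1-\delta,1+\delta],\qquad G_\pm(x)=\int_0^x\frac{ds}{g_\pm(s)}.
$$

During a push, $\frac d{dt}G_\pm(x)=\pm U+(x+\varphi(x,0)+d)/g_\pm$. The push therefore changes $G_\pm(x)$ by $\pm\ell+o(1)$. By timing it, the controller learns all increments of $G_\pm$ on the interval crossed, up to $o(1)$.

Pushes are grouped into *bursts* starting at $t_k=\tau+k(\tau+1)$, with $v=0$ in between. A burst of finitely many pushes lasts a time $o(1)$, so it has been observed before the next one must be issued. Write $X$ and $F$ for the initial and final states of a burst. The predicted initial state is $\hat X=\Lambda F_{\rm previous}$, or $e^\tau x(0)$ for the first burst. For large $U$,

$$
|X-\hat X|\le1.\tag{9}
$$

**Step 2: Holding.** Put $\kappa=3/(1-\delta)$. Suppose an observed left push satisfied

$$
F\ge2\kappa,\qquad\text{and started at or above }\Lambda(F+\kappa).\tag{10}
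$$

Keep this $F$ fixed. Let every later burst be a left push whose size is the learned value of $G_-(\hat X)-G_-(F)$.

**Step 3: Exploration.** For $a\in\mathbb R$, define $a^+$ and $m(a)$ by

$$
G_+(a^+)=G_+(a)+1,\qquad m(a)=G_-(a^+)-G_-(a).
$$

Thus $m(a)$ is the size of the left push that undoes a unit right push from $a$. It is learned up to $o(1)$ once $[a,a^+]$ has been crossed in both directions.

The controller keeps a *record* $(a_*,\mu)$, where $\mu$ is the learned value of $m(a_*)$. The first burst is a right push of size 2 followed by a left push of size 3, and it provides a record with $a_*=X$.

In an exploration burst, let $R$ be the least integer such that

$$
Y:=\frac R{4\Lambda}\ge100(|\hat X|+|a_*|+1).
$$

Push right by $R$ and then left by $\mu R-Y$. Put $\Delta=|F-Y|$.

**Step 4: Decision.** If $\Delta\le Y/2$, pass to Step 2. Otherwise put

$$
W=\frac\Delta{30\delta},\qquad\eta=\frac1{20\Lambda},
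$$

and choose a point $a\ge W$ whose learned value $\hat m(a)$ differs from $\mu$ by more than $\eta$. Its existence is proved below.

- If $\hat m(a)>\mu+\eta$, replace the record by $(a,\hat m(a))$ and explore again.
- If $\hat m(a)<\mu-\eta$, begin the next burst with a push of size $|W/2-\hat X|$ in the direction from $\hat X$ to $W/2$. Then repeat forever a right push of size 1 and a left push of size $\mu-\eta/2$.

The last action is a form of vibrational control [18]. It turns the learned asymmetry of the plant into a restoring effect that acts without delay.

## 4. Stability Analysis and Feasibility Check

We first verify the two designs. We then show that no controller can tolerate longer delays than stated in the Introduction.

### 4.1 Stability analysis

**Theorem 1.** *Let Assumptions 1–3 hold and let (4) be solvable. The controller of Section 3.1 satisfies*

$$
\sup_t\big(|x(t)|+|u(t)|\big)\le CS,
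$$

*where $C$ depends only on $A,\tau,\delta$. In particular, the constraints $|x_i|\le k_{ci}$ hold if $CS\le\min_ik_{ci}$. Moreover, there is $\eta>0$, depending on $\varphi$ and the data, such that $\limsup_{t\to\infty}|d|<\eta$ implies $\limsup_{t\to\infty}|y-y_d|\le\varepsilon$.*

*Proof.* During a trial, $|x|\le C_2S$ and $|u|\le\bar u$, so $V\le CS^2$. Also $V(0)\le CS^2$. By (6), each robust phase preserves such a bound and ends in finite time. Each trial lasts at least $\tau$, so the switching times do not accumulate. This proves the bound on $x$ and $u$.

Take a compact set containing a neighborhood of all resulting values of $(x,v)$ and $(x,\nu_d+Ke)$. Consider a trial in which both FLSs have error at most $\eta$ on this set and $|d|\le\eta$. Apply Gronwall's inequality with the Lipschitz constant of the true $\varphi$. For small $\eta$, it gives $|\hat x(t-\tau)-x(t)|=O(\eta)$ for all $t\ge T+\tau$ in the trial.

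The saturation is 1-Lipschitz and leaves the ideal input unchanged. Hence $v=\alpha(x,\nu_d+Ke)+O(\eta)$ and

$$
\dot e=(A+BK)e+O(\eta),
$$

with constants independent of the FLSs and of $T$. Fix $\eta$ so small that (8) cannot occur in such a trial.

By Lemma 1, a pair with this accuracy appears infinitely often in the list. If $\limsup|d|<\eta$, some trial therefore never ends. Since (8) fails throughout that trial, $\limsup|e|\le\varepsilon$. ∎

**Theorem 2.** *Let $n=1$ and let Assumptions 1 and 2 hold. Every delay with $p\tau\le2\ln(1/\delta)-10$ is tolerable. For the affine subclass, every delay is tolerable. In both cases the input is bounded.*

*Proof.* Use the normalization of Section 3.2.

*Holding works.* Assume (10), and suppose the previous burst ended within $\kappa$ of $F$. Since $\Lambda\ge2$, we have $F\le\hat X\le\Lambda(F+\kappa)$. The required increment of $G_-$ has thus been learned. By (9), the next burst ends within $\frac{1+\delta}{1-\delta}+o(1)<\kappa$ of $F$. By induction, the state stays bounded.

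*Affine plants.* Here $G_+=G_-=G$. In the first burst, push right by $R$ and left by $R-Y$, so that $G(F)=G(X)+Y+o(1)$. Choose $Y$ large, then $R$, and then $U$. This ensures (10), and Step 2 applies.

*General plants.* The hypothesis gives $\delta\le1/100$ and $\delta^2\Lambda\le e^{-9}$. For large $U$, the values of $m$ and their estimates lie in $[1-3\delta,1+3\delta]$.

Each new record raises $\mu$ by more than $\eta$, so there are at most $1+1/\eta$ explorations. Each multiplies $|\hat X|+|a_*|+1$ by at most a constant depending on $\Lambda$. All states and push sizes used before the final mode therefore have a bound that is known from $x(0)$ and independent of $U$. We may thus choose $U$ to make all the $o(1)$ terms below as small as needed.

Consider an exploration. If $\Delta\le Y/2$, then $50\le F\le3Y/2$. The left push started above $0.9R$, while $\Lambda(F+\kappa)\le R/2$. Hence (10) holds.

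Suppose $\Delta>Y/2$. Put $a_0=X$, $a_{j+1}=a_j^+$ and $E=\sum_{j=0}^{R-1}(m(a_j)-\mu)$. Then

$$
G_-(F)-G_-(X)=Y+E+o(1).
$$

Since $|X|\le Y/100$, this gives $\Delta\le0.03Y+1.01|E|$, and hence $|E|\ge0.9\Delta$. Also $W>3\Delta\ge\max\{|F|,Y\}$.

At most $2W$ indices satisfy $a_j<W$. Their contribution to $E$ has modulus at most $12\delta W=0.4\Delta$. The other terms therefore have a sum of modulus at least $\Delta/2>Y/4$. Consequently some $a_j\ge W$ with $j<R$ satisfies

$$
|m(a_j)-\mu|>\frac Y{4R}=\frac1{16\Lambda}.
$$

The interval $[a_j,a_{j+1}]$ was crossed both ways, up to $o(1)$. Since $1/(16\Lambda)>\eta$ and $m$ has a Lipschitz constant independent of $U$, the point required in Step 4 exists.

It remains to check the periodic mode. The next prediction satisfies $|\hat X|\le3\Lambda\Delta=90\delta\Lambda W$. The aiming push misses $W/2$ by at most

$$
1+\delta W/2+90\delta^2\Lambda W+o(1)<W/4.\tag{11}
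$$

Since $|a_*|\le W/100$ and $a\ge W$, it lands in $[a_*,a]$.

Up to $o(1)$, one period of the input acts by the increasing map $\mathcal T$ defined by

$$
G_-(\mathcal Tx)=G_-(x)+m(x)-\mu+\eta/2.
$$

For large $U$, $\mathcal Ta_*\ge a_*+\eta/3$ and $\mathcal Ta\le a-\eta/3$. The actual state therefore returns to $[a_*,a]$ after every period, and it stays bounded. ∎

The factor two in Theorem 2 comes from the product $\delta^2\Lambda$ in (11).

### 4.2 Feasibility check

As in [14], the next two proofs construct the plant along its own closed-loop trajectory. They use only that the path up to time $t$ determines $v$ up to time $t+\tau$.

**Theorem 3.** *Let $n\ge3$ and $\delta e^{p\tau}>1$. Fix any controller, any $x(0)$, and any positive continuous function $\bar d$. There are a plant of the form (5) and a disturbance with $|d(t)|\le\bar d(t)$ for which $|x(k\tau)|$ tends to infinity at least exponentially in $k$.*

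*Proof.* Choose $\beta>0$ with $\vartheta=e^{p\tau}(\delta-7\beta)>1$. Start with $\gamma=0$. On $[0,\tau)$ we have $v=0$, and the disturbance $d=e^{At}a$ gives $x(\tau)=e^{A\tau}(x(0)+\tau a)$. Choose a small $a$ for which $\xi(\tau)\ne0$ and $x(\tau)\notin\mathcal E$.

Suppose a smooth gain function and the trajectory up to $k\tau$ have been constructed, with $x(k\tau)\notin\mathcal E$. Shift the next interval to $[0,\tau]$. The input $v$ on it is already determined. Put

$$
X=|\xi(0)|,\qquad r=\beta X,\qquad\omega=\overline{\xi(0)}/X,\qquad\nu(t)=\operatorname{Re}(\omega e^{-\lambda t})\,v(t).
$$

By (3),

$$
\frac d{dt}\operatorname{Re}(\omega e^{-\lambda t}\xi)=(1+\delta\gamma(x))\nu+\operatorname{Re}(\omega e^{-\lambda t}q^Td).\tag{12}
$$

Choose a step function $s(t)\in\{-1,1\}$ with $\int_0^\tau\big|s\nu-|\nu|\big|\,dt\le r/2$.

We construct two alternative continuations, labeled $\pm$. On each interval where $s$ is constant, apply Lemma 4 with the value $\pm s$, taking $\Gamma$ to be the whole preceding trajectory. Neither continuation changes the past, or the gain on $\{|\xi|\le r/2\}$.

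With small enough tolerances in Lemma 4, the disturbance bound holds and the right side of (12) equals

$$
\nu+\delta\theta_\pm|\nu|+e_\pm,\qquad\int_0^\tau|e_\pm|\,dt\le r.
$$

Here $\theta_\pm=\pm1$ where $|\xi_\pm|>r$, and $\theta_\pm=\gamma_\pm(x_\pm)\operatorname{sgn}\nu$ elsewhere. Define

$$
\zeta_\pm(t)=\operatorname{Re}(\omega e^{-\lambda t}\xi_\pm(t))-\int_0^te_\pm.
$$

If $|\zeta_\pm|>2r$, then $|\xi_\pm|>r$. Lemma 3 with $\rho=2r$ therefore yields

$$
\max_\pm|\xi_\pm(\tau)|\ge e^{p\tau}(\delta X-7r)=\vartheta X.
$$

Keep a continuation attaining the maximum, and repeat.

This gives $|\xi(k\tau)|\ge\vartheta^{k-1}|\xi(\tau)|$. The radii $r$ increase to infinity, so the gain is changed only finitely often on each compact set. Its limit is smooth and takes values in $[-1,1]$. No change affects the trajectory already constructed. By causality and uniqueness, that trajectory is the closed-loop solution of the limiting plant. ∎

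Theorem 3 uses gains with fine spatial structure. The next theorem needs neither fine structure nor disturbances, and it holds in every order.

**Theorem 4.** *Let $n\ge1$, let $\lambda=p$ be real, and suppose $p\tau\ge2\ln(1/\delta)+12$. Rescale time and input so that $p=1$. For every controller and every initial state with $|\xi(0)|\ge20/\delta$, there is a smooth $\gamma:\mathbb R\to[-1,1]$ such that the plant*

$$
\varphi(x,u)=u+\delta\gamma(\xi)\psi(u),\qquad\psi(u)=\sqrt{1+u^2}-1,\tag{13}
$$

*has an unbounded state with $d=0$. Moreover, $|\gamma^{(j)}(\xi)|\le c_j(1+|\xi|)^{-j}$ for all $j\ge1$, with absolute constants $c_j$.*

*Proof.* Every plant (13) satisfies Assumption 1. Along its closed-loop solution, put $\rho(t)=\max_{[0,t]}|\xi|$. Call a pair $(\gamma,r)$ with $r\ge1$ *active* if $\gamma(\xi)=\operatorname{sgn}\xi$ for $|\xi|\ge r$, and some $t$ satisfies

$$
\rho(t)\ge20r/\delta,\qquad\rho(t+1)\ge\tfrac32\rho(t).\tag{14}
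$$

Fix a smooth $\gamma$ that equals $\operatorname{sgn}\xi$ for $|\xi|\ge1$. Then $(\gamma,1)$ is active with $t=0$, because $v=0$ initially.

Let $(\gamma,r)$ be active. If $\xi$ is unbounded, we stop. Otherwise the times satisfying (14) form a nonempty compact set. Let $s$ be its maximum and put $R=\rho(s)$. Then

$$
\rho(t+1)\le\tfrac32\rho(t)\quad\text{for }t\ge s,\tag{15}
$$

with equality at $s$. Hence $|\xi(t_1)|=3R/2$ for some $t_1\in(s,s+1]$. By symmetry, assume $\xi(t_1)>0$.

*The controller must act in the new territory.* Let $J=[t_1,t_2]$ end when $\xi$ first falls to $5R/4$, or at $t_1+1$ if that comes earlier. By (15), $5R/4\le\xi\le9R/4$ on $J$. There $\gamma(\xi)=1$, so $\dot\xi\ge\xi-|v|$. For either way of ending $J$,

$$
\int_J|v|\,dt\ge\int_J\xi\,dt-\xi(t_2)+\xi(t_1)\ge R/4.
$$

Since $\psi(v)\ge|v|-1$ and $R\ge20$, we obtain $\int_J\psi(v)\,dt\ge R/8$.

*Changing the gain there opens a gap.* Fix once and for all a smooth $b:\mathbb R\to[0,1]$ supported in $(1,3)$ and equal to one on $[9/8,9/4]$. Put $\tilde\gamma(\xi)=\gamma(\xi)-b(\xi/R)$, and let $\tilde\xi$ be the corresponding closed-loop solution.

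The two states agree up to $s$, so the inputs $v$ agree up to $T=s+\tau$. On $[s,T]$, the difference $D=\xi-\tilde\xi$ is nonnegative by scalar comparison, and

$$
\dot D=D+\delta\psi(v)\big(\gamma(\xi)-\tilde\gamma(\tilde\xi)\big).\tag{16}
$$

If $D\le R/8$ throughout $J$, the bracket equals one on $J$, so $D(t_2)\ge\delta R/8$. In all cases, therefore, $D\ge\delta R/8>2r$ at some time no later than $s+2$.

*The gap grows.* Whenever $D\ge2r$, either $\xi\ge r$ or $\tilde\xi\le-r$. The bracket in (16) is then nonnegative, so $\dot D\ge D$. With $D_1=D(T-1)$, it follows that $D\le D_1$ up to $T-1$, that $D(T)\ge eD_1$, and that

$$
D_1\ge\frac{\delta R}8e^{\tau-3}\ge\max\Big\{\frac52e^{\tau/2}R,\ \frac{1000R}\delta\Big\}.
$$

The last step uses $\delta e^{\tau/2}\ge e^6$. Meanwhile, (15) and $\tau\ge12$ give $\rho(T)\le(3/2)^{\tau+1}R\le D_1/5$. The running maximum $\tilde\rho$ of $|\tilde\xi|$ thus satisfies

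$$
\tfrac45D_1\le\tilde\rho(T-1)\le\tfrac65D_1,\qquad\tilde\rho(T)\ge\big(e-\tfrac15\big)D_1.
$$

Hence $(\tilde\gamma,3R)$ is active, with $t=T-1$.

Repeat the construction. If it never stops, the radii satisfy $R_{k+1}\ge60R_k/\delta$. The changes have disjoint supports that tend to infinity, and they are rescalings of one profile. The limiting $\gamma$ is therefore smooth and obeys the derivative bounds. Its trajectory agrees with that of stage $k$ up to $s_k$, when the running maximum is $R_k$. It is thus unbounded. ∎

We can now state the main result.

**Theorem 5.** *Consider (1) under Assumptions 1 and 2, with $p>0$.*

*(a) If $n\ge3$, then*

$$
\frac{\ln(1/\delta)}{p_\Sigma}\le\tau^*\le\tau^*_{\rm aff}\le\frac{\ln(1/\delta)}p,
$$

*and $p\tau^*/\ln(1/\delta)\to1$ as $\delta\to0$ for fixed $A$. With one unstable mode,*

$$
\tau^*=\tau^*_{\rm aff}=\frac1p\ln\frac{g_1+g_0}{g_1-g_0}.
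$$

*(b) If $n\le2$ and there is one unstable mode, then $\ln(1/\delta)\le p\tau^*\le2\ln(1/\delta)+12$.*

*(c) If $n=1$, then also $p\tau^*\ge2\ln(1/\delta)-10$, and $\tau^*_{\rm aff}=\infty$.*

*Proof.* The lower bounds in (a) and (b) follow from Lemma 2 and Theorem 1. The upper bounds follow from Theorems 3 and 4; a single unstable mode is necessarily real. Part (c) is Theorem 2.

For the limit in (a), let $p'>p$. Then $|e^{A\tau}B|\le C'e^{p'\tau}$ for a constant $C'$ depending only on $A$ and $p'$. By the second part of Lemma 2, every $\tau$ with $C'\delta e^{p'\tau}\le c_A$ is tolerable. Let $\delta\to0$ and then $p'\downarrow p$. ∎

**Remark.** Part (a) remains true if the right side of (1) contains an additional unknown smooth vector field $f(x)=o(|x|)$. The upper bound is inherited from the subclass $f=0$. For the lower bound, use the robust mode alone. Inequality (6) holds with $|d|+|f(x)|$ in place of $|d|$, and $|x|^2\le CV$, so $V$ is bounded. Thus every equation may be unknown, provided the linear asymptote of the drift is known.

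## 5. Analytical Illustration

The example of [11] is

$$
\dot x_1=0.2x_1+10x_2,\qquad\dot x_2=0.6e^{-x_1^4x_2^2}+(10+0.5e^{-x_2^2})v+0.4\sin v.
$$

It has the form (1), with eigenvalues $0.2$ and $0$, with $c_0=0.6$, and with input gain in $[9.6,10.9]$. Hence $\delta=1.3/20.5$ and

$$
\tau_0=5\ln(20.5/1.3)\approx13.79\text{ s}.
$$

The simulation in [11] uses a delay of $0.01$ s. For the class of all plants with this drift and these bounds, Theorem 1 applies to every delay below $\tau_0$. Theorem 4 shows that no controller handles the whole class at a delay of $87.6$ s or more.

Now add a sensor stage $\dot x_0=-x_0+x_1$, and allow $\varphi$ to depend on all three states. The critical delay of this third-order class is exactly $\tau_0$.

These statements concern the class, rather than the single displayed plant. They do not assert the particular state bounds used in [11].

## 6. Conclusion

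For pure-feedback systems with known linear drift, one unstable mode and order at least three, the critical input delay is $p^{-1}\ln\frac{g_1+g_0}{g_1-g_0}$. Learning improves the tracking accuracy below this value, but it cannot move the value. In first order the state revisits the same points, and learning asymptotically doubles the critical delay. If a first-order plant is known to be affine, the limit disappears. The first-order controllers use large inputs and guarantee boundedness only.

Three cases are not settled here: the boundary value $\tau=\tau^*$, the exact critical delay for $n\le2$, and the exact critical delay with several unstable modes. Lemma 4 does not extend to $n=2$ by the same argument, because a planar trajectory cannot in general avoid its own past.
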